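# A Sharp Threshold for the Increase of Mutual Information under Non-negative Mixing of Positively Dependent Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-negative mixing cannot lower the correlation of two non-negative sources, and least-correlated component analysis rests on this fact. We ask whether the same holds for mutual information. For positively regression dependent sources with finite variances and entropy, it does for two sources and can fail for three or more. The largest possible decrease for $N$ sources is $(\frac12+o(1))N\log N$. If the geometric mean slope of the dependence is at least $\kappa$ times its arithmetic mean slope, then the increase is guaranteed for all $N$ exactly when $\kappa\ge 1/2$. This covers Gaussian copulas with non-negative correlations and Clayton copulas with positive parameter. For $0<\kappa<1/2$ the largest decrease per source tends to $-\frac12\log(4\kappa(1-\kappa))$. The main tool is an entropy power inequality for any number of such sources, stated with their marginal entropies.

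## 1 Introduction

The channels of a biomedical image are often non-negative combinations of dependent source patterns. Wang, Wang, Chan and Chi [1] showed that two such mixtures are at least as correlated as the two sources, and separated the sources by minimizing correlation. They later treated more sources by a volume criterion [2]. Independent component analysis measures dependence by mutual information instead. Astakhov et al. [3] minimize it under non-negativity constraints and report good results on dependent spectra, and Caiafa [4] justifies local extrema of related contrasts when the regressions between sources are linear. To our knowledge, it has not been asked whether the Correlation Increase Theorem of [1] holds for mutual information.

The question calls for a lower bound on the entropy of a dependent sum in terms of the *marginal* entropies of the summands. Takano [5], Johnson [6] and Rioul [7] give entropy power inequalities (EPIs) under conditions on score functions along the heat flow. Aras and Courtade [8] maximize the entropy of the sum over a class of couplings. The closest result, due to Madiman, Melbourne and Roberto [9], covers log-supermodular densities but conditions each summand on all the others. For dependent sources, that bound is too weak for our question even when the mixing matrix is the identity. We prove an EPI with marginal entropies, construct examples that match it, and obtain the exact threshold for the increase of mutual information.

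Section 2 presents the assumptions, the theorems and the resulting separation method. Section 3 gives examples and discusses the scope of the results. The proofs are in Section 4.

## 2 Mutual Information under Non-negative Mixing

Let $\mathbf s=(s_1,\dots,s_N)^T$ be the random source vector at a pixel. The observation is

$$\mathbf x=\mathbf A\mathbf s,\qquad \mathbf A=\{a_{kj}\}_{N\times N}. \tag{1}$$

We write $\succeq$ for entrywise inequality, $\mathbf e_i$ for the coordinate vectors and $h$ for differential entropy in nats. The entropy power $\sigma(x)^2$ of a scalar and the mutual information of a vector are defined by

$$\sigma(x)=\frac{e^{h(x)}}{\sqrt{2\pi e}},\qquad I(\mathbf s)=\sum_j h(s_j)-h(\mathbf s). \tag{2}$$

Put $\mathbf B=\mathbf A\,\mathrm{diag}\{\sigma(s_1),\dots,\sigma(s_N)\}$. Since $h(\mathbf x)=h(\mathbf s)+\log|\det\mathbf A|$,

$$I(\mathbf x)-I(\mathbf s)=\sum_k\log\sigma(x_k)-\log|\det\mathbf B|. \tag{3}$$

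Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. The *normal score* of a variable $x$ with continuous distribution function $F$ is the standard normal variable $\Phi^{-1}(F(x))$. We denote the normal score of $s_j$ by $z_j$, and the correlation matrix of $\mathbf z$ by $\mathbf R=\{r_{ij}\}$.

### 2.1 Model Assumptions

The basic assumptions are the following.

- $(\mathcal A1)$ $\mathbf s\succeq\mathbf 0$ has finite second moments and a joint density with finite entropy.
- $(\mathcal A2)$ $\mathbf A\succeq\mathbf 0$ is nonsingular.
- $(\mathcal A3)$ For each $i$ there is a random path $\boldsymbol\gamma^i:\mathbb R\to\mathbb R^N$ with non-decreasing coordinates and $\gamma^i_i(t)=t$, such that $\boldsymbol\gamma^i(t)$ has the law of $\mathbf z$ when $t$ is standard normal and independent of the path.

By $(\mathcal A1)$ and subadditivity of entropy, every nonzero linear combination of the sources has finite entropy.

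Assumption $(\mathcal A3)$ is the path form [10] of *positive regression dependence* [11]: the conditional law of $\mathbf s$ given any one source increases stochastically with that source. Log-supermodular densities have this property [12]. Some positivity of dependence is needed, since a non-negative shear makes two negatively correlated Gaussian variables independent.

For a standard normal $t$ and a non-decreasing function $Y$ with $E\,Y(t)^2<\infty$, Tonelli's theorem gives

$$E[tY(t)]=\int\varphi\,dY\ \ge\ E\,Y'(t). \tag{4}$$

Thus $r_{ij}=E\int\varphi\,d\gamma^i_j$ is the arithmetic mean slope of $\gamma^i_j$, jumps included. Its geometric mean slope is

$$g_{ij}=\exp E\log(\gamma^i_j)'(t). \tag{5}$$

By Jensen's inequality $0\le g_{ij}\le r_{ij}$, and $g_{ii}=1$. The last assumption has a parameter $\kappa\in[0,1]$, which measures how evenly the dependence is spread.

- $(\mathcal A4)$ The paths can be chosen so that $g_{ij}\ge\kappa\,r_{ij}$ for all $i\ne j$.

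Let $\mathcal S_N(\kappa)$ be the class of sources satisfying $(\mathcal A1)$, $(\mathcal A3)$ and $(\mathcal A4)$. For $\kappa=0$, $(\mathcal A4)$ imposes nothing. Both $(\mathcal A3)$ and $(\mathcal A4)$ concern only the copula of $\mathbf s$.

### 2.2 Theory and Methods

The positive answer to our question is as follows.

**Theorem 1 (Information Increase Theorem).** Assume $(\mathcal A1)$–$(\mathcal A3)$.

(a) If $|\det\mathbf A|\le\prod_k a_{k\pi(k)}$ for some permutation $\pi$, then $I(\mathbf x)\ge I(\mathbf s)$. For $N=2$ this covers every $\mathbf A$.

(b) If $(\mathcal A4)$ holds with $\kappa\ge1/2$, then for every $N$ and $\mathbf A$,

$$I(\mathbf x)-I(\mathbf s)\ \ge\ \log\frac{\prod_k\|\boldsymbol\beta_k\|}{|\det\mathbf B|}\ \ge\ 0, \tag{6}$$

where $\boldsymbol\beta_k^T$ are the rows of $\mathbf B$. In this case $I(\mathbf x)=I(\mathbf s)$ if and only if $\mathbf A$ is a scaled permutation matrix.

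The proof is in Section 4.1. Part (b) justifies the criterion of [3] for dependent sources.

**Method 1 (Least mutual information).** Minimize $I(\mathbf W\mathbf x)$ over nonsingular $\mathbf W$, subject to $\mathbf W\mathbf x\succeq\mathbf 0$ almost surely.

Suppose that the support of $\mathbf s$ meets every positive coordinate axis, which is the pure-pixel condition of [1]. The constraint is then equivalent to $\mathbf W\mathbf A\succeq\mathbf 0$. Hence, for $\mathbf s\in\mathcal S_N(1/2)$, the global minimizers are exactly the matrices that recover the sources up to order and positive scaling.

Theorem 1 comes from the next result. Put

$$\omega_\kappa(\nu)=\frac{(1-\kappa+\kappa\nu)^2}{\nu}.$$

**Theorem 2 (EPI for positively dependent sources).**

(a) Let $\mathbf s\in\mathcal S_N(\kappa)$ and $\mathbf b\succeq\mathbf 0$, $\mathbf b\neq\mathbf 0$. Set $\beta_j=b_j\sigma(s_j)$ and $\nu=\boldsymbol\beta^T\mathbf R\boldsymbol\beta/\|\boldsymbol\beta\|^2\ge1$. Then

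$$\sigma(\mathbf b^T\mathbf s)\ge\max_j\beta_j, \tag{7}$$

$$\sigma(\mathbf b^T\mathbf s)^2\ge\omega_\kappa(\nu)\sum_j b_j^2\,\sigma(s_j)^2. \tag{8}$$

(b) Let $N\ge2$ and $0\le\kappa<1$. Let $\mathbf R$ be a positive definite correlation matrix with positive entries, $\lambda$ its largest eigenvalue, and $\mathbf b$ a corresponding positive eigenvector. Over all $\mathbf s\in\mathcal S_N(\kappa)$ with identical marginals and this $\mathbf R$, the infimum of $\sigma(\mathbf b^T\mathbf s)^2/\|\boldsymbol\beta\|^2$ equals $\omega_\kappa(\lambda)$.

The proof is in Sections 4.2 and 4.3. For $\kappa\ge1/2$ we have $\omega_\kappa(\nu)\ge(1+\nu)^2/(4\nu)\ge1$, so Shannon's inequality holds unchanged. Under $(\mathcal A1)$ and $(\mathcal A3)$ alone, the best constant valid for all $\mathbf b\succeq\mathbf 0$ is exactly $1/\lambda$, for every $\mathbf R$ as in (b). In particular, Shannon's inequality can fail for two variables that are stochastically increasing in each other.

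To describe what happens below the threshold, define the largest possible decrease

$$\Delta_N(\kappa)=\sup\{I(\mathbf s)-I(\mathbf A\mathbf s):\ \mathbf s\in\mathcal S_N(\kappa),\ \mathbf A\text{ satisfies }(\mathcal A2)\}. \tag{9}$$

By Theorem 1 it vanishes if $N=2$ or $\kappa\ge1/2$.

**Theorem 3 (Sharpness).**

(a) $\Delta_N(0)>0.1$ for every $N\ge3$.

(b) $\Delta_N(0)=(\tfrac12+o(1))\,N\log N$ as $N\to\infty$.

(c) For $0<\kappa<1/2$,

$$\lim_{N\to\infty}\frac{\Delta_N(\kappa)}{N}=\frac12\log\frac1{4\kappa(1-\kappa)}>0. \tag{10}$$

The proof is in Section 4.4. Two remarks complete the section.

*Remark 1.* A matrix whose minors are all non-negative satisfies $\det\mathbf A\le\prod_k a_{kk}$ [13]. Theorem 1(a) therefore applies to such matrices for every $N$. An example is the washout matrix $a_{kj}=e^{-c_jt_k}$ of dynamic imaging, with increasing times $t_k$ and decreasing rates $c_j$.

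*Remark 2.* The proof of Theorem 2(a) does not use $\mathbf s\succeq\mathbf 0$, and it also sharpens the scalar case of the log-supermodular EPI of [9]. Suppose that $\mathbf s=T(\boldsymbol\xi)$, where $\boldsymbol\xi$ is standard normal and the triangular (Knothe) map $T$ is non-decreasing in every argument, as it is for a log-supermodular density. Let $\zeta$ be the normal score of $\mathbf b^T\mathbf s$. Apply the computation of Section 4.2 with only $\xi_j$ varying, and keep only the $j$th term. This gives $E[\xi_j\zeta]\ge b_j\sigma(s_j\mid s_1,\dots,s_{j-1})/\sigma(\mathbf b^T\mathbf s)$, where the conditional $\sigma$ is formed from conditional entropy. By Bessel's inequality,

$$\sigma(\mathbf b^T\mathbf s)^2\ge\sum_j b_j^2\,\sigma(s_j\mid s_1,\dots,s_{j-1})^2 .$$

In [9], each $s_j$ is conditioned on all the other sources.

## 3 Examples and Discussion

We give two families to which Theorem 1(b) applies in every dimension. In both, the marginals are arbitrary subject to $(\mathcal A1)$.

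The first consists of the Gaussian copulas with $\mathbf R\succeq\mathbf 0$. One may take $\boldsymbol\gamma^i(t)=\mathbf z-z_i\mathbf R\mathbf e_i+t\mathbf R\mathbf e_i$. Then $g_{ij}=r_{ij}$, so $\kappa=1$.

The second models independent speckle under a common random gain. Let $w_j=E_j/v$, where the $E_j$ are unit exponentials, $v$ is a gamma variable of shape $\alpha>0$, and all are independent. Let the $s_j$ be increasing functions of the $w_j$. This gives the survival Clayton copula. Decreasing functions give the Clayton copula, and $(\mathcal A3)$ and $(\mathcal A4)$ are invariant under $\mathbf z\mapsto-\mathbf z$. Section 4.5 shows that, for every $\alpha$,

$$g_{ij}\ge e^{-\gamma_E}\,r_{ij},\qquad e^{-\gamma_E}=0.561\ldots>1/2, \tag{11}$$

where $\gamma_E$ is Euler's constant.

The examples behind Theorem 3 have fine stripes in their scatter plots, along the level sets of a mixture. The stripes lower the entropy of that mixture without changing the marginals or $\mathbf R$. They can be deepened until some path is about to lose monotonicity. The three-source example has a positive density on the open orthant, so it satisfies the pure-pixel condition. Nevertheless, Method 1 prefers its unprocessed observations to its true sources.

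All the results concern noise-free population quantities. We have not determined the smallest $N$ with $\Delta_N(\kappa)>0$ for each $0<\kappa<1/2$. Nor have we decided whether log-supermodularity can replace $(\mathcal A4)$ when $N\ge3$.

Several ingredients have earlier sources. Transport to Gaussian variables followed by Jensen's inequality comes from Rioul's proof of the EPI [14]. We replace his rotation step by a correlation bound, which does not require independence. Goldys and Nendel [15] study the qualitative question of absolute continuity of monotone aggregates under positive regression dependence. The stripes adapt the lamination technique of the calculus of variations; see [16].

## 4 Appendix

### 4.1 Proof of Theorem 1

We use Theorem 2(a), which is proved next.

By (7), $\prod_k\sigma(x_k)\ge\prod_k a_{k\pi(k)}\sigma(s_{\pi(k)})\ge|\det\mathbf B|$, and (3) gives (a). For $N=2$, note that $|a_{11}a_{22}-a_{12}a_{21}|\le\max\{a_{11}a_{22},\,a_{12}a_{21}\}$.

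If $\kappa\ge1/2$, then (8) gives $\sigma(x_k)\ge\|\boldsymbol\beta_k\|$. Now (3) and Hadamard's inequality give (6). If $I(\mathbf x)=I(\mathbf s)$, the $N$ rows of $\mathbf B$ must be orthogonal. Being non-negative and nonzero, they have disjoint supports, so each has a single nonzero entry. The converse is clear. ∎

### 4.2 Proof of Theorem 2(a)

Let $x=\mathbf b^T\mathbf s$ have density $f$ and distribution function $F$. Put $\psi=\Phi^{-1}\circ F$ and $\zeta=\psi(x)$. Almost surely, $\psi$ is differentiable at $x$ and $\psi'(x)=f(x)/\varphi(\zeta)$.

Define $\psi_j$ in the same way from the distribution function $F_j$ of $s_j$, and let $Q_j=F_j^{-1}\circ\Phi$. Then $\psi_j\circ Q_j$ is the identity and $Q_j(z_j)=s_j$ almost surely. The monotone function $Q_j$ is almost surely differentiable at $z_j$, with $Q_j'(z_j)=1/\psi_j'(s_j)$. Therefore

$$E\log\psi'(x)=-\log\sigma(x),\qquad E\log Q_j'(z_j)=\log\sigma(s_j). \tag{12}$$

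Fix $i$ and realize $\mathbf z$ as $\boldsymbol\gamma^i(t)$. Then $z_i=t$ and $\zeta=Y(t)$, where

$$Y(t)=\psi\Big(\sum_j b_jQ_j(\gamma^i_j(t))\Big).$$

The function $Y$ is non-decreasing. Since $E\zeta^2=1$, for almost every path it is square integrable in $t$, and hence finite everywhere.

Each function in this composition is almost surely differentiable at its random argument, so the chain rule applies. Use (4) conditionally on the path. Then apply Jensen's inequality to each term, using (5) and (12):

$$E[z_i\zeta]\ \ge\ \sum_j b_j\,E\big[\psi'(x)\,Q_j'(z_j)\,(\gamma^i_j)'(t)\big]\ \ge\ \frac{1}{\sigma(x)}\sum_j g_{ij}\beta_j . \tag{13}$$

For $\mathbf a\succeq\mathbf 0$, the Cauchy–Schwarz inequality gives $E[(\mathbf a^T\mathbf z)\zeta]\le(\mathbf a^T\mathbf R\mathbf a)^{1/2}$. Combining this with (13) and $(\mathcal A4)$,

$$\sigma(x)\,(\mathbf a^T\mathbf R\mathbf a)^{1/2}\ \ge\ \sum_{i,j}a_ig_{ij}\beta_j\ \ge\ (1-\kappa)\,\mathbf a^T\boldsymbol\beta+\kappa\,\mathbf a^T\mathbf R\boldsymbol\beta .$$

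Taking $\mathbf a=\mathbf e_j$ gives (7), and taking $\mathbf a=\boldsymbol\beta$ gives (8). ∎

### 4.3 Proof of Theorem 2(b)

**Reduction to normal marginals.** We use the upper semicontinuity of entropy: if $x_n\to x$ in law and $Ex_n^2\to Ex^2<\infty$, then $\limsup h(x_n)\le h(x)$. This is the lower semicontinuity of relative entropy with respect to $\mathcal N(0,1)$.

Let $\mathbf z$ have standard normal marginals and finite joint entropy, and let it satisfy $(\mathcal A3)$ and $(\mathcal A4)$. Put $s_j=\log(1+e^{z_j+L})$. Then $\mathbf s\in\mathcal S_N(\kappa)$, with normal scores $\mathbf z$. As $L\to\infty$, dominated convergence gives $s_j-L\to z_j$ in mean square, and

$$\log\sigma(s_j)=-E\log(1+e^{-z_j-L})\to0 .$$

Hence $\limsup\sigma(\mathbf b^T\mathbf s)\le\sigma(\mathbf b^T\mathbf z)$ for every $\mathbf b\neq\mathbf 0$. It therefore suffices to construct $\mathbf z$. In particular, by (3), every $\mathbf A$ satisfying $(\mathcal A2)$ gives

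$$\Delta_N(\kappa)\ge\log|\det\mathbf A|-\sum_k\log\sigma((\mathbf A\mathbf z)_k). \tag{14}$$

**Smooth models.** A *smooth model* on $\mathbb R^n$ consists of a smooth positive density $p$ and smooth vector fields $\mathbf u^1,\dots,\mathbf u^n$ such that:

1. $p$ has standard normal marginals and correlation matrix $\mathbf R$;
2. $u^i_i=1$ and $\operatorname{div}(p^i\mathbf u^i)=0$, where $p^i=p/\varphi(z_i)$;
3. outside a compact set, $p$ is the $\mathcal N(\mathbf 0,\mathbf R)$ density and $\mathbf u^i=\mathbf R\mathbf e_i$.

A *floor* of the model is a matrix $\mathbf U\succeq\mathbf 0$ with unit diagonal such that $u^i_j\ge U_{ij}$ everywhere.

Property 2 is the continuity equation for the conditional density $p^i$, with $z_i$ as time. The field $\mathbf u^i$ is globally Lipschitz, so its flow carries the conditional law at $z_i=0$ to the conditional law at $z_i=t$. If $\mathbf U$ is a floor, the integral curves thus satisfy $(\mathcal A3)$, with slopes everywhere at least $U_{ij}$. When $\mathbf R\succeq\mathbf 0$, the Gaussian density with $\mathbf u^i=\mathbf R\mathbf e_i$ is a smooth model with floor $\mathbf R$.

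**Lemma 1 (Stripes).** Consider a smooth model with floor $\mathbf U$. Let $\mathbf b\succeq\mathbf 0$ have at least two positive entries, and let $m>1$. Suppose that $\mathbf V$ has unit diagonal and

$$0\le V_{ij}<U_{ij}\quad(i\ne j),\qquad m(\mathbf V\mathbf b)_i<(\mathbf U\mathbf b)_i\quad\text{for all }i .$$

Then there is a smooth model with the same $\mathbf R$ and with floor $\mathbf V$ in which $h(\mathbf b^T\mathbf z)$ is lower by more than $\log m$. It can be chosen so that the entropies of any finitely many prescribed nonzero linear forms rise by arbitrarily little.

*Proof. Step 1: directions.* Choose $\mu>m$ with $\mu(\mathbf V\mathbf b)_i<(\mathbf U\mathbf b)_i$ for all $i$. Let $\mathbf U^i$ and $\mathbf V^i$ be the $i$th rows, written as columns. The open segment between them contains a point $\mathbf w^i$ with $\mu\,\mathbf b^T\mathbf w^i=\mathbf b^T\mathbf U^i$. Put $\mathbf d^i=(\mu\mathbf w^i-\mathbf U^i)/(\mu-1)$. Then $d^i_i=1$ and $\mathbf b^T\mathbf d^i=0$. For $\theta\le\mu-1$,

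$$\mathbf U^i+\theta\mathbf d^i-(1+\theta)\mathbf w^i=\Big(1-\frac{\theta}{\mu-1}\Big)(\mathbf U^i-\mathbf w^i)\succeq\mathbf 0. \tag{15}$$

*Step 2: the density.* By approximating the periodic extension of $\mu\mathbf 1_{[0,1/\mu]}$, choose a smooth 1-periodic function $c$ with

$$0<c\le\mu,\qquad\int_0^1c=1,\qquad\int_0^1c\log c>\log m .$$

Let $\Psi$ be periodic with $\Psi'''=c-1$. Choose a smooth compactly supported $\chi:\mathbb R^n\to[0,1]$ with $\bar\chi=\int\chi p$ so close to 1 that

$$\Lambda:=\bar\chi\int_0^1c\log c+(1-\bar\chi)\int_0^1\log c>\log m .$$

Relabel so that $b_1,b_2>0$. Put $\theta=\chi\cdot(c(\mathbf b^T\mathbf z/\varepsilon)-1)$ and

$$p_\varepsilon=p+\frac{\varepsilon^3}{b_1^2b_2}\,\partial_1^2\partial_2\big[\chi\,p\,\Psi(\mathbf b^T\mathbf z/\varepsilon)\big]=(1+\theta)p+O(\varepsilon). \tag{16}$$

Here and below the error terms are uniform and vanish outside the support of $\chi$. Since $1+\theta\ge\min c>0$, the function $p_\varepsilon$ is positive for small $\varepsilon$. The operator $\partial_1^2\partial_2$ annihilates quadratic polynomials and smooth functions of one coordinate. Integration by parts therefore shows that $p_\varepsilon$ has the same mass, marginals and correlation matrix as $p$.

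*Step 3: the fields.* Fix $i$ and choose $k\in\{1,2\}$ with $k\ne i$. By (16), $(p_\varepsilon-p)/\varphi(z_i)=\partial_kH$, where $H$ is obtained by omitting one $\partial_k$ from the perturbation and dividing by $\varphi(z_i)$. The Leibniz rule gives

$$\partial_jH=(b_j/b_k)\,\theta p^i+O(\varepsilon)\quad\text{for every }j .$$

The compactly supported field

$$\mathbf K=\mathbf d^i\,\partial_kH-\mathbf e_k\,(\mathbf d^i)^T\nabla H$$

has zero divergence, and $K_i=\partial_kH$. Since $\mathbf b^T\mathbf d^i=0$, we also have $\mathbf K=\theta p^i\mathbf d^i+O(\varepsilon)$. Define

$$\mathbf u^i_\varepsilon=\frac{p^i\mathbf u^i+\mathbf K}{p_\varepsilon/\varphi(z_i)}=\frac{\mathbf u^i+\theta\mathbf d^i}{1+\theta}+O(\varepsilon).$$

These fields and $p_\varepsilon$ satisfy properties 2 and 3. By (15), the last fraction is $\succeq\mathbf w^i$. As $w^i_j>V_{ij}$ for $j\ne i$, the matrix $\mathbf V$ is a floor for small $\varepsilon$.

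*Step 4: entropies.* By periodic averaging, $p_\varepsilon\to p$ weakly, and the second moments are unchanged. Upper semicontinuity gives the claim about the prescribed linear forms.

Let $f$ be the density of $\mathbf b^T\mathbf z$ under $p$. It is continuous and positive, and it is Gaussian outside a bounded interval. Apply Gibbs' inequality with the density $f(t)c(t/\varepsilon)/Z_\varepsilon$, whose normalizing constant $Z_\varepsilon$ tends to 1. The entropy of $\mathbf b^T\mathbf z$ under $p_\varepsilon$ is at most

$$-\int p_\varepsilon\log f(\mathbf b^T\mathbf z)-\int p_\varepsilon\log c(\mathbf b^T\mathbf z/\varepsilon)+\log Z_\varepsilon .$$

By (16) and periodic averaging, this tends to the original entropy minus $\Lambda$. ∎

To prove Theorem 2(b), start from the Gaussian model, in which $\sigma(\mathbf b^T\mathbf z)^2=\lambda\|\mathbf b\|^2$. Take $\mathbf U=\mathbf R$ and $\mathbf V=(1-\kappa)\mathbf I+\kappa\mathbf R$. Then $\mathbf U\mathbf b=\lambda\mathbf b$ and $\mathbf V\mathbf b=(1-\kappa+\kappa\lambda)\mathbf b$, so Lemma 1 applies whenever $1<m<\lambda/(1-\kappa+\kappa\lambda)$.

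The new model satisfies $(\mathcal A4)$ and has $\sigma(\mathbf b^T\mathbf z)^2<\lambda\|\mathbf b\|^2/m^2$. Letting $m$ approach its upper limit shows that the infimum is at most $\omega_\kappa(\lambda)$. The reverse inequality is (8). ∎

### 4.4 Proof of Theorem 3

Independent groups of sources, mixed by a block diagonal matrix, show that

$$\Delta_{N+N'}(\kappa)\ge\Delta_N(\kappa)+\Delta_{N'}(\kappa). \tag{17}$$

Also $\Delta_N(\kappa)\ge0$, by taking $\mathbf A=\mathbf I$.

**Three sources.** Start from the Gaussian model on $\mathbb R^3$ with all correlations equal to $0.99$. Apply Lemma 1 three times, as in Table 1. At each step $\mathbf U$ is the preceding floor.

**Table 1.** The three applications of Lemma 1

| $\mathbf b^T$ | $m$ | Rows of $100\,\mathbf V$ | $100\,m\mathbf V\mathbf b$ | $100\,\mathbf U\mathbf b$ |
|---|---|---|---|---|
| (1, 1, 0) | 1.9 | (100, 4, 98), (4, 100, 98), (44, 60, 100) | 197.6, 197.6, 197.6 | 199, 199, 198 |
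| (0, 4, 3) | 1.7 | (100, 2, 58), (3, 100, 2), (43, 4, 100) | 309.4, 690.2, 537.2 | 310, 694, 540 |
| (4, 0, 3) | 1.4 | (100, 0, 0), (0, 100, 0), (0, 0, 100) | 560, 0, 420 | 574, 18, 472 |

Let $\mathbf A$ have the three vectors $\mathbf b^T$ as rows, so that $\det\mathbf A=24$. In the Gaussian model the three mixtures have $\sigma$ strictly below $2$, $7$ and $7$. In the final model we can therefore make these values smaller than $2/1.9$, $7/1.7$ and $7/1.4$. By (14),

$$\Delta_3(0)\ge\log\frac{24\cdot1.9\cdot1.7\cdot1.4}{98}>0.1 .$$

Together with (17), this proves (a).

**Upper bounds.** By (7), $\sigma(x_k)^2\ge\|\boldsymbol\beta_k\|^2/N$. The arithmetic–geometric mean inequality gives $\omega_\kappa(\nu)\ge4\kappa(1-\kappa)$. Hence (3), (8) and Hadamard's inequality yield

$$\Delta_N(0)\le\frac N2\log N,\qquad\Delta_N(\kappa)\le\frac N2\log\frac1{4\kappa(1-\kappa)}\quad(0<\kappa<\tfrac12). \tag{18}$$

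For the lower bounds we make almost all the mixtures approximate one striped sum, while keeping the determinant large.

**The sources.** Let $q$ be a prime and $D\ge2$. Put $n=(q^D-1)/(q-1)$ and $N=nq$. Given $\lambda\in(1,n)$, let $\mathbf R$ be the $n\times n$ correlation matrix whose off-diagonal entries all equal $(\lambda-1)/(n-1)$. Section 4.3 provides a smooth model $\mathbf z$ with floor $(1-\kappa)\mathbf I+\kappa\mathbf R$ in which $\sigma(\sum_jz_j)^2$ exceeds $n\,\omega_\kappa(\lambda)$ by arbitrarily little.

Form $q$ noisy copies of each coordinate:

$$z_{j,l}=\rho z_j+\delta\xi_{j,l},\qquad l\in\mathbb F_q,\quad 0<\delta<1,\quad\rho=\sqrt{1-\delta^2},$$

where the $\xi_{j,l}$ are independent standard normals, independent of $\mathbf z$. These $N$ variables have standard normal marginals and finite joint entropy. Two distinct ones, $z_{j,l}$ and $z_{k,l'}$, have correlation $\rho^2r_{jk}$.

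To check $(\mathcal A3)$ and $(\mathcal A4)$, put $t=z_{j,l}$ and $\xi'=\delta z_j-\rho\xi_{j,l}$. These are independent, and $z_j=\rho t+\delta\xi'$. Every other coordinate can then be written as

$$z_{k,l'}=\rho\,\gamma^j_k(\rho t+\delta\xi')+\delta\xi_{k,l'} .$$

Its slope in $t$ is at least $\kappa\rho^2r_{jk}$, as required.

**The mixing matrix.** Choose one nonzero vector $\mathbf w_j$ on each of the $n$ lines through the origin in $\mathbb F_q^D$. The columns of $\mathbf A$ are indexed by the pairs $(j,l)$. For each nonzero $\mathbf v\in\mathbb F_q^D$, take the row with entries $\mathbf 1\{\mathbf w_j^T\mathbf v=l\}$. This gives $N-n$ rows. Complete the matrix with the $n$ unit rows at the positions $(j,0)$.

Expand the determinant along the unit rows, and identify the column $(j,l)$, $l\ne0$, with the vector $\mathbf w_j/l$. Then $|\det\mathbf A|=|\det\mathbf M|$, where $M_{\mathbf v\mathbf w}=\mathbf 1\{\mathbf w^T\mathbf v=1\}$ for nonzero $\mathbf v,\mathbf w$. Counting solutions of two linear equations gives

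$$\mathbf M\mathbf M^T=(q^{D-1}\mathbf I-q^{D-2}\mathbf C)+q^{D-2}\mathbf 1\mathbf 1^T,$$

where $\mathbf C$ is block diagonal with $n$ all-one blocks of order $q-1$. The matrix in parentheses has $n$ eigenvalues equal to $q^{D-2}$, and its other eigenvalues equal $q^{D-1}$. The last term is positive semidefinite. Hence

$$|\det\mathbf A|^2\ge q^{(D-1)(N-n)-n}.$$

**Lower bounds.** Each of the first $N-n$ rows selects exactly one copy of each $z_j$. As $\delta\to0$, the corresponding mixture tends to $\sum_jz_j$ in mean square. The other $n$ mixtures have $\sigma=1$. Using (14), upper semicontinuity and $q^{D-1}\ge n(1-1/q)$, we obtain

$$\frac{\Delta_N(\kappa)}{N}\ge\frac12\Big(1-\frac1q\Big)\log\frac{1-1/q}{\omega_\kappa(\lambda)}-\frac{\log q}{2q}. \tag{19}$$

For $0<\kappa<1/2$, take $\lambda=(1-\kappa)/\kappa$, so that $\omega_\kappa(\lambda)=4\kappa(1-\kappa)$, and let $q\to\infty$. By (18) and (19), $\sup_N\Delta_N(\kappa)/N$ equals the constant in (10). By (17) and Fekete's lemma, this supremum is also the limit. This proves (c).

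For $\kappa=0$, let $\lambda\to n$ in (19). This gives

$$\frac{\Delta_{nq}(0)}{nq}\ge\frac12\Big(1-\frac1q\Big)\log n-O(1).$$

Now fix $q$. For an arbitrary large $N$, choose the largest $D$ with $nq\le N/q$. Then $n\ge N/(2q^3)$, and $\lfloor N/(nq)\rfloor$ independent blocks of size $nq$ cover at least $(1-1/q)N$ sources. By (17),

$$\liminf_{N\to\infty}\frac{\Delta_N(0)}{N\log N}\ge\frac12\Big(1-\frac1q\Big)^2 .$$

Letting $q\to\infty$ and using (18) proves (b). ∎

### 4.5 Proof of (11)

We may take $v$ to have unit scale. The variable $v'=(1+w_i)v$ is gamma of shape $\alpha+1$ and is independent of $w_i$. For $j\ne i$ we have $w_j=(1+w_i)E_j/v'$, which defines an increasing path in $w_i$.

All the $w_j$ have the density $\alpha(1+w)^{-\alpha-1}$, whose entropy is $1+1/\alpha-\log\alpha$. Since the marginals agree, the two changes of variable to normal scores cancel in (5).

Put $\tau=1/(\alpha+1)$. The standard bound $\Gamma'(y)/\Gamma(y)\le\log y-1/(2y)$ gives

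$$g_{ij}=\exp\big(E\log E_j-E\log v'\big)\ge e^{-\gamma_E}\,\tau e^{\tau/2}.$$

The same representation gives $h(w_j\mid w_i)=1/\alpha+1+\tau+\log\tau$. Hence the pair $(w_i,w_j)$ has mutual information $-\log(1-\tau)-\tau$. The Gaussian maximizes entropy for a given covariance, so this is at least $-\frac12\log(1-r_{ij}^2)$. Using $(1-t)e^t\le1$,

$$r_{ij}^2\le1-(1-\tau)^2e^{2\tau}=\int_0^\tau2t(1-t)e^{2t}\,dt\le\tau^2e^{\tau}.$$

Comparing the two bounds proves (11). ∎
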